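# Trading Calibration for Deployment Replicates: The Computational Threshold of Physical-Support Inference in Large Coherent Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the atoms of a learned dictionary are nearly parallel, repeated measurements of one deployment signal can leave rotations of its active atoms undetected. Physical localization must then rest on the calibration data. We ask whether the replicates can nevertheless make those data usable by an efficient algorithm.

Consider a regular simplex block of $q$ atoms at separation $s$, Bernoulli–Gaussian calibration, and $T$ replicates of an $r$-sparse deployment signal, with $Ts^2\ge C\log q$. We identify the calibration threshold

$$
\mathsf N(m)=\frac{q^2m^2}{s^6(m+qs^2)},\qquad m=\min\Big\{\sqrt q,\ r+\frac{q}{Ts^2}\Big\},
$$

up to logarithmic factors. Above it, a polynomial-time procedure gives a uniformly valid physical-support confidence set of diameter $o(s)$. Below it, provided $m$ exceeds a power of $\log q$, every estimator of low degree in the calibration data fails, however it processes the deployment data. Exhaustive search needs only $\mathsf N(1)$ calibration signals.

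For bounded $r$, replication therefore saves a factor between $\sqrt q$ and $q$ in calibration and closes the gap to exhaustive search. This holds even for equal active coefficients. The lower bound rests on an estimate for joint cumulants of Haar-rotated simplex tensors.

**Index Terms:** dictionary learning, physical-support inference, coherent dictionaries, statistical–computational gaps, low-degree polynomials, Weingarten calculus

## 1. Introduction

Sparse inference with an unknown dictionary usually has two stages. The dictionary is fitted to $N$ calibration signals, and a deployment signal is then expanded in the fitted atoms. Peng [1] asked how accurately the physical directions of the selected atoms can be known when they lie in a coherent simplex block of width $s$. For a block of fixed size with resolved support, the minimax resolution is

$$
s\wedge\frac{1}{\sqrt N\,s^2}. \tag{1}
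$$

The number $T$ of deployment replicates is absent from (1). With equal active coefficients, the block can be rotated so that the active atoms move while the deployment law stays exactly the same.

In a large block there is a second obstacle: the orientation has to be computed from a noisy high-dimensional tensor. The deployment signal points roughly toward the few atoms that matter. This suggests our question: *can deployment replicates substitute for calibration signals when inference must be efficient, and at what exchange rate?*

The answer depends on one number, the dilution $m$. Up to a cap at $\sqrt q$, it is the inverse squared cosine between the averaged deployment data and an active atom, after the common direction of the block is removed. Replication does not move the threshold until $Ts^2\approx\sqrt q$. It then replaces calibration along the curve

$$
NT\,s^8(1+Ts^4)\approx q^3, \tag{2}
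$$

and it stops helping at $Ts^2\approx q/r$. For supports larger than $\sqrt q$, even a noiseless deployment signal leaves the threshold unchanged.

This paper makes three contributions.

1. We construct a polynomial-time confidence set that resolves the individual active atoms from $\mathsf N(m)\,\mathrm{polylog}(q)$ calibration signals, for support sizes up to a constant fraction of $q$.
2. We prove a matching low-degree lower bound for estimation in the sampling model itself. The estimator may depend on the deployment data in any way.
3. We exhibit sample sizes at which the physical support is computable although low-degree dictionary learning fails.

The closest earlier work is of three kinds.

- **Coherent dictionaries.** The model, the target and the deployment invariance are from [1]. Peng [2] obtains separation-dependent minimax rates for general Bernoulli–Gaussian dictionaries. Both papers fix the dimension, and their minimax rates carry no computational constraint.
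- **Tensor algorithms and side information.** Montanari and Richard [3] showed that a correlated vector lets message passing succeed in rank-one tensor PCA. That is the origin of the idea that side information can remove a computational barrier. Li and Ng [4] use subspace information in tensor completion. For independent component analysis in dimension $q$, Auddy and Yuan [5] found statistical and low-degree sample sizes $q$ and $q^2$. At constant $s$, our threshold $qm^2$ interpolates between them. Our algorithm uses the slice product of [6], the truncation and random contraction of [7, 8], and tensor power iteration [9].
- **Low-degree estimation.** We use the cumulant method of Schramm and Wein [10], with conditioning as in [11] and the orthogonal Weingarten expansion of [12]. Kunisky, Moore and Wein [13] treat orthogonally invariant tensor problems, and Fu and Sohn [14] treat estimation in tensor PCA. Here all $q$ components are unknown and dependent, and their law is conditioned on a deployment signal.

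## 2. Model and Computational Criteria

### 2.1 Calibration and deployment model

Let $u\in\mathbb R^q$ be a unit vector, $U=u^\perp$ and $n=q-1$. Let $v_1,\dots,v_q\in U$ be unit vectors with $\langle v_i,v_j\rangle=-1/n$ for $i\ne j$. Then $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=(q/n)I_U$. For an unknown $R\in O(U)$, the atoms are

$$
d_j=\gamma u+s\,a_j,\qquad a_j=Rv_j,\qquad \gamma=\sqrt{1-s^2}.
$$

We observe

$$
Y_i=\sum_{j=1}^qc_{ij}d_j+\xi_i\quad(i\le N),\qquad Z_t=\sum_{j\in S}x_jd_j+\xi_t'\quad(t\le T).
$$

Each $c_{ij}$ is a $\mathrm{Bernoulli}(p)$ variable times a standard Gaussian. The noise vectors are standard Gaussian, and all these variables are independent. The support $S$, of size $r$, and the coefficients $x_j\in[\beta_-,\beta_+]$ are unknown. This is the balanced orientation submodel of [1], with unit noise and without the separated atom.

**Assumption 2.1 (Growing block).** The constants $p\in(0,1/2)$, $0<\beta_-\le\beta_+$ and $C_0$ are fixed, and $q\to\infty$. The other parameters may vary with $q$, subject to

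$$
0<s\le\tfrac12,\qquad 1\le r\le\frac{\beta_-q}{10\beta_+},\qquad N\le q^{C_0}.
$$

The quantities $u,s,p,r,\beta_\pm$ are supplied.

This assumption is in force throughout. Constants $c,C$ depend only on fixed quantities. We write $f\lesssim g$ for $f\le g\log^Cq$, whereas $\asymp$ hides constants only. For matrices, $\|\cdot\|$ is the operator norm.

### 2.2 Physical-support target and deployment dilution

The target is the set of lines $\vartheta=\{[d_j]:j\in S\}$. Its error is measured by the Hausdorff distance $d_H$ induced by the sine of the angle between lines.

Put $\tau=Ts^2$ and $\mu=\sum_{j\in S}x_ja_j$. The deployment data depend on $R$ only through

$$
h=\sqrt T\,P_U\bar Z=\sqrt\tau\,\mu+g,\qquad g\sim\mathcal N(0,I_U).
$$

Write $\hat h=h/\|h\|$. Typically $\|h\|^2\asymp q+r\tau$, while $\langle h,a_j\rangle^2\asymp\tau$ for an active atom. We therefore define the dilution by

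$$
m_0=r+q/\tau,\qquad m=\min\{\sqrt q,\,m_0\}.
$$

### 2.3 Low-degree estimators

We encode the physical support, without labels, by the tensors

$$
\Theta_k=\sum_{j\in S}a_j^{\otimes k},\qquad \|\Theta_k\|_F^2\asymp r .
$$

An $o(s)$-accurate estimate of $\vartheta$ gives an estimate of $\Theta_3$ with relative error $o(1)$. Indeed, clip at $2$ the singular values of the matrix of estimated $a_j$. This does not increase its Frobenius error, and the sum of the cubed columns is a Lipschitz function on matrices of norm at most $2$.

For lower bounds, let $R$ be Haar distributed and let $S$ and $x$ be known. Define

$$
\mathrm{Corr}_{D,k}=\sup_f\frac{\mathbb E\langle f,\Theta_k\rangle}{\|\Theta_k\|_F\,(\mathbb E\|f\|_F^2)^{1/2}}.
$$

The supremum is over square-integrable tensor-valued polynomials of degree at most $D$ in $Y_{1:N}$, whose coefficients are arbitrary measurable functions of $Z_{1:T}$. The least relative mean squared error in this class is $1-\mathrm{Corr}_{D,k}^2$.

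## 3. Replication, Computation, and Physical Resolution

We first identify the two calibration signals that determine the threshold. We then state the upper and lower bounds and derive the exchange law. All proofs are in the supplement.

### 3.1 Calibration signals in a large block

Write $A=\langle Y,u\rangle$, $X=P_UY$, $\varsigma^2=1+ps^2q/n$ and $\kappa=3p(1-p)$. Let $H_3(X)$ and $H_4(X)$ be the symmetric tensors whose values at a unit vector $z$ are

$$
\langle X,z\rangle^3-3\varsigma^2\langle X,z\rangle\qquad\text{and}\qquad\langle X,z\rangle^4-6\varsigma^2\langle X,z\rangle^2+3\varsigma^4 .
$$

Since $\mathrm{Cov}(X)=\varsigma^2I_U$ and $\mathrm{Cov}(A,X)=0$, the fourth cumulant of $Y$ gives

$$
\Psi_3=\frac{A\,H_3(X)}{\kappa\gamma s^3},\qquad \Psi_4=\frac{H_4(X)}{\kappa s^4},\qquad \mathbb E\Psi_l=G_l:=\sum_{j=1}^qa_j^{\otimes l}.
$$

The entries of $\Psi_l$ have variance $O(1/J_l)$, where

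$$
J_3=s^6/q,\qquad J_4=s^8 .
$$

Contracting $l-2$ modes of $G_l$ with $\hat h$ produces a matrix in which the active atoms have weight $m_0^{-(l-2)/2}$. Its sampling error is about $\sqrt{q/(NJ_l)}$. Balancing these two quantities suggests the threshold

$$
\mathsf N(m)=\frac{q}{J_3/m+J_4/m^2}=\frac{q^2m^2}{s^6(m+qs^2)}.
$$

The cap at $m=\sqrt q$ appears because a search that ignores $h$ performs equally well at that point.

### 3.2 Coverage and resolution upper bound

**Theorem 3.1 (Polynomial-time and exhaustive resolution).** There is a constant $C$ with the following property. Suppose $Ts^2\ge C\log q$, and put

$$
\rho=s\sqrt{\mathsf N(1)/N}\,\log^Cq .
$$

1. If $N\ge\mathsf N(m)\log^{4C}q$, then Algorithm 1 computes an estimate $\hat\vartheta$ from $Y_{1:N}$ and $\bar Z$, in time polynomial in $q$, such that
$$
\inf_{R,S,x}\mathbb P\{d_H(\hat\vartheta,\vartheta)\le\rho\}\to1 .
$$
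2. If $N\ge\mathsf N(1)\log^{4C}q$, the same guarantee is attained in time $e^{O(q)}$.

In both cases, the ball of radius $\rho$ about $\hat\vartheta$ is a uniformly valid confidence set of diameter $o(s)$.

The radius has the same form as (1) when $qs^2$ is bounded, and it does not involve $T$. Replication changes the sample size from which this radius can be reached efficiently.

### 3.3 Low-degree lower bound

A more elaborate use of the deployment signal might improve on a single contraction. The next result excludes this for low-degree estimators.

**Theorem 3.2 (Low-degree lower bound).** Fix $k\ge1$. There is a constant $C$ such that, for every $T$ and every $D\ge1$,

$$
\max\Big\{\frac{N}{\mathsf N(m)},\frac1m\Big\}\le(2D)^{-C}\quad\Longrightarrow\quad \mathrm{Corr}_{D,k}\le C\sqrt r\,m^{-k/2}.
$$

Under this condition, $\mathrm{Corr}_{D,3}\le C/\sqrt m$. If $m<\sqrt q$, then also $\mathrm{Corr}_{D,2}\le C/\sqrt m$.

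When $m<\sqrt q$, the guess $\hat h^{\otimes k}$ already has correlation of order $\sqrt r\,m^{-k/2}$. Below the threshold, the whole calibration sample therefore improves it by at most a constant factor.

For polylogarithmic $D$, Theorems 3.1 and 3.2 match up to logarithms. If $m\ge q^\delta$ and $N\le q^{-\delta}\mathsf N(m)$ for a fixed $\delta>0$, failure extends to degree $q^{c\delta}$. The transition also occurs within the low-degree class itself.

**Proposition 3.3 (Logarithmic degree suffices above the threshold).** Suppose the active coefficients are equal, $m<\sqrt q$, and $N\ge\mathsf N(m)\log^Cq$. Then $\mathrm{Corr}_{D,2}=1-o(1)$ for some $D=O(\log q)$.

### 3.4 When deployment replication replaces calibration

The two-stage pipeline fits the dictionary before it looks at the deployment signal. For low-degree methods, that ordering has a polynomial cost.

**Corollary 3.4 (Physical support without the dictionary).** Fix $r$ and $0<\delta<1/4$. Let $Ts^2\ge q$ and $N=\lceil q^\delta\mathsf N(1)\rceil$. Then the physical support is recovered to accuracy $o(s)$ in polynomial time. However, every polynomial of degree at most $q^c$ in the calibration data alone has correlation $O(q^{-1/4})$ with the orientation tensor $G_3$.

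The $q/s^2$ replicates needed here are fewer than $\mathsf N(1)$, so they do not change the order of the total measurement budget. The corollary includes equal coefficients. It is consistent with the invariance found in [1]: calibration still supplies the localization, and the replicates indicate where to search.

### 3.5 Summary of the computational regimes

For $r\le\sqrt q$ there are three regimes.

| Replication | Order of $m$ | Order of the calibration threshold |
|---|---|---|
| $C\log q\le Ts^2\le\sqrt q$ | $\sqrt q$ | $\dfrac{q^{5/2}}{s^6(1+\sqrt q\,s^2)}$ |
| $\sqrt q\le Ts^2\le q/r$ | $\dfrac{q}{Ts^2}$ | $\dfrac{q^3}{Ts^8(1+Ts^4)}$ |
| $Ts^2\ge q/r$ | $r$ | $\dfrac{q^2r^2}{s^6(r+qs^2)}$ |

For $r\ge\sqrt q$, the first threshold applies however large $T$ is. The middle row is (2). In that row the relevant resource is $NT$ while $Ts^4\le1$, and $NT^2$ afterwards.

## 4. Deployment-Guided Contraction

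For a symmetric tensor $B$, let $|B|$ be the operator norm of its flattening with one mode as the row index. For symmetric 3-tensors with matrix slices $B_i$ and $B_i'$, put $B\star B'=\sum_iB_i\otimes B_i'$. This is an $n^2\times n^2$ matrix.

Split the calibration sample into $O(\log q)$ equal batches. Each occurrence of $\widehat G_l$ below is the mean of $\Psi_l$ over a fresh batch. In Steps 3–5, to *estimate* a scalar means to take a median of group means within a fresh batch. Fix a small constant $\eta$ and a much smaller constant $\eta_0$.

**Algorithm 1.**

1. **Tensor construction.** Let $l\in\{3,4\}$ maximize $J_l/m^{l-2}$.
   - If $m<\sqrt q$, let $P$ project onto the top $r$ eigenvectors of $\widehat G_l(\hat h^{\otimes(l-2)},\cdot,\cdot)$. Set $M=P^{\otimes l}\widehat G_l$.
   - If $m=\sqrt q$, form the square flattening of $\widehat G_4$ when $l=4$, or $\widehat G_3\star\widehat G_3'$ when $l=3$. Delete its singular values that are at most $\eta_0$. Let $M$ be the Frobenius projection of the result onto the symmetric 4-tensors with $|M|\le2$. Repeat this $\lceil2\log_2q\rceil$ times.
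2. **Candidates.** For each $M$, contract all but two modes with a standard Gaussian tensor, and list both signs of the top eigenvector. Repeat this $q^C$ times.
3. **Screening.** From now on, let $l$ maximize $J_l$. Keep a candidate $v$ if the estimate of $G_l(v^{\otimes l})$ is at least $1-10\eta$. Pass to a maximal $\frac12$-separated subset.
4. **Selection.** Keep $v$ if the estimate of $G_l(v^{\otimes(l-1)},h)/\sqrt\tau$ is at least $\beta_-/2$.
5. **Refinement.** Replace each $v$ by the normalized coordinatewise estimate of $G_l(v^{\otimes(l-1)},\cdot)$. Repeat this $\lceil\log_2N\rceil$ times, and return the lines $[\gamma u+sv]$.

The projection in Step 1 is a semidefinite program. Computing it and the eigenvectors to inverse-polynomial accuracy is enough for all the estimates below.

## 5. Conclusion

In a large coherent block, replicates that cannot detect a rotation of the active atoms can still determine whether those atoms are found efficiently. Their effect is summarized by the dilution $m$, and the calibration cost is $\mathsf N(m)$.

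The scope is limited in three ways. Theorem 3.2 concerns low-degree estimators, so it is evidence, and not a proof, of hardness for all polynomial-time algorithms. It gives no lower bound when $m$ is bounded, where the two guarantees of Theorem 3.1 have the same order. Finally, only the orientation of the block is unknown, and $p$ is fixed. Unknown shape, vanishing $p$, and several deployment signals with overlapping supports remain open.

---

# Supplementary Material

## S1. Proofs of the Upper Bounds

We bound the sampling errors, show that the candidate list contains every active atom, and then analyze Steps 3–5.

### S1.1 Deployment vector and sampling errors

For $i\ge1$, the Gram matrix of $(a_j^{\otimes i})_j$ has absolute row sums at most $2$. Hence every matrix flattening of $G_l$ has norm at most $2$. Also, in operator norm,

$$
G_l(a_j^{\otimes(l-2)},\cdot,\cdot)=a_ja_j^\top+O(1/q). \tag{S1}
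$$

Set $x_j=0$ off $S$. Then $\|\mu\|^2\asymp r$ and

$$
\langle\mu,a_j\rangle=\frac qn x_j-\frac1n\sum_ix_i,\qquad 0\le\frac1n\sum_ix_i\le\frac{r\beta_+}{n}\le\frac{\beta_-}9 . \tag{S2}
$$

Split $g$ into its components along and orthogonal to $\mu$. Gaussian tail bounds show that, outside an event of probability $2qe^{-\omega^2/2}+Ce^{-cq}$,

$$
\|h\|^2\asymp q+r\tau=\tau m_0,\qquad \max_j|\langle g,a_j\rangle|\le\omega . \tag{S3}
$$

Unless stated otherwise, we take $\omega^2=C\log q$ and condition on an $h$ satisfying (S3).

**Lemma S1.1 (Scalar errors).** For every fixed tensor $B$, $\mathrm{Var}\langle\Psi_l,B\rangle\lesssim\|B\|_F^2/J_l$. For unit vectors $z_i$ and $t\ge2$, the $L^t$ norm of $\Psi_l(z_1,\dots,z_l)$ is at most $Ct^2J_l^{-1/2}$.

*Proof.* The variables $A/\sqrt q$ and $\langle X,z_i\rangle$ are uniformly sub-Gaussian. This gives the second claim.

For the first, define $\iota:\mathbb R^q\to U$ by $\iota e_j=\sqrt{n/q}\,a_j$, so that $\iota\iota^\top=I_U$. Then $X$ has the law of $\iota W$, where the variables $W_j=s\sqrt{q/n}\,c_j+\mathcal N(0,1)$ are independent and symmetric with variance $\varsigma^2$. Let $\mathsf h_i$ be the monic Hermite polynomials for that variance. Then

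$$
\langle H_l(X),B\rangle=\sum_{|\alpha|=l}b_\alpha\prod_j\mathsf h_{\alpha_j}(W_j),\qquad \sum_\alpha b_\alpha^2\le l!\,\|B\|_F^2 .
$$

We have $\mathbb E\,\mathsf h_i(W_j)=0$ for $i=1,2,3$. After centering, products with different supports are therefore uncorrelated. Each support carries boundedly many products, so the variance is at most $C\|B\|_F^2$. This settles $l=4$.

For $l=3$, the displayed variable has mean zero. Bound the extra factor $A^2$ by $q\log^2q$. The exceptional event has probability $e^{-c\log^2q}$, and it is negligible by Cauchy–Schwarz and the second claim. ∎

Let $N_1$ be the batch size, and put $\lambda^2=N_1J_l$. By Chebyshev's and Hoeffding's inequalities, the median of $K$ group means estimates $\langle G_l,B\rangle$ with

$$
\text{error}\lesssim\|B\|_F\sqrt K/\lambda,\qquad\text{except with probability }e^{-K/8}. \tag{S4}
$$

**Lemma S1.2 (Matrix errors).** Let $\lambda^2\ge q$ and $\Delta=\widehat G_l-G_l$. The following bounds hold in root mean square.

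1. For a fixed unit vector $z$, $\|\Delta(z^{\otimes(l-2)},\cdot,\cdot)\|\lesssim\sqrt q/\lambda$.
2. If $l=4$ and $\lambda\ge q$, the square flattening of $\Delta$ has norm $\lesssim q/\lambda$.
3. If $l=3$, then $|\Delta|\lesssim q/\lambda$. For a fixed symmetric $B$, also $\|\Delta\star B\|\lesssim|B|\sqrt q/\lambda$.

*Proof.* We use the following inequality [15]. For independent centered $d_1\times d_2$ matrices $F_i$,

$$
\Big(\mathbb E\Big\|\sum_iF_i\Big\|^2\Big)^{1/2}\le C\sqrt{\mathsf v\log(d_1+d_2)}+C\log(d_1+d_2)\Big(\mathbb E\max_i\|F_i\|^2\Big)^{1/2},
$$

where $\mathsf v=\max\{\|\sum_i\mathbb EF_iF_i^\top\|,\|\sum_i\mathbb EF_i^\top F_i\|\}$.

Consider a $d_1\times d_2$ flattening or contraction of $\Psi_l-G_l$, with $d_1\le d_2$. Lemma S1.1 gives $\mathsf v\lesssim N_1d_2/J_l$. Its moment bound with $t\asymp\log q$ gives $\mathbb E\max_i\|F_i\|_F^2\lesssim d_1d_2/J_l$. The error of the batch mean is thus

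$$
\lesssim\frac{\sqrt{d_2}}\lambda\Big(1+\sqrt{d_1/N_1}\Big).
$$

Since $N_1\ge\lambda^2\ge d_1$ in each case, this proves all the claims except the last.

For the last, let $F=(\Psi_3-G_3)\star B$, which is a symmetric matrix. View a unit vector $z\in U\otimes U$ as a matrix. Applying Lemma S1.1 to each entry of $Fz$ gives

$$
\mathbb E\|Fz\|^2\lesssim\frac n{J_3}\sum_i\|B_iz^\top\|_F^2\le\frac{n|B|^2}{J_3}.
$$

By Cauchy–Schwarz, $\|B'\star B\|\le|B'||B|\le\|B'\|_F|B|$. The maximum term is therefore $\lesssim q^{3/2}|B|J_3^{-1/2}$. The resulting error is $\lesssim|B|(\sqrt q/\lambda)(1+q/\sqrt{N_1})$, and $N_1=\lambda^2/J_3\ge q^2$. ∎

### S1.2 Candidate generation

The first lemma is the random-contraction argument of [7, 8].

**Lemma S1.3 (Random contraction).** Let $M$ be a symmetric tensor of order $l\in\{3,4\}$ with $|M|\le3$. Let $a$ be a unit vector with $\|M(a^{\otimes(l-2)},\cdot,\cdot)-aa^\top\|\le9\eta_0$. Then one trial in Step 2 lists a vector within $C\eta_0$ of $a$ with probability at least $q^{-C(\eta_0)}$.

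*Proof.* Write the Gaussian tensor as $\xi a^{\otimes(l-2)}+\Xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $\Xi$. The matrix $M(\Xi,\cdot,\cdot)$ is a Gaussian matrix series whose expected square has norm at most $|M|^2\le9$. By [16], its norm exceeds $t$ with probability at most $2ne^{-t^2/18}$. It is therefore at most $C\sqrt{\log q}$ with probability at least $1/2$.

Independently, $\xi\ge C\sqrt{\log q}/\eta_0$ with inverse-polynomial probability. On both events, the contraction divided by $\xi$ is within $10\eta_0$ of $aa^\top$. The Davis–Kahan theorem finishes the proof. ∎

**Lemma S1.4 (The list contains the support).** Under the hypotheses of Theorem 3.1(1), with probability $1-o(1)$ the candidate list contains a vector within $\eta$ of every $a_j$ with $j\in S$.

*Proof.* By the choice of $l$ in Step 1, $\lambda^2\ge\Gamma qm^{l-2}$. Here $\Gamma$ exceeds any prescribed power of $\log q$ once the constant in the theorem is large. It suffices to show that each active atom satisfies the hypotheses of Lemma S1.3 for some $M$.

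*Case $m<\sqrt q$.* Here $r\le m<\sqrt q$ and $\tau>\sqrt q$. Put $y_j=\langle\hat h,a_j\rangle$. By (S2) and (S3), $y_j\asymp m^{-1/2}$ on $S$, and $|y_j|=o(m^{-1/2})$ uniformly off $S$. Consider

$$
G_l(\hat h^{\otimes(l-2)},\cdot,\cdot)=\sum_jy_j^{l-2}a_ja_j^\top .
$$

The active terms have range $\mathrm{span}\{a_j:j\in S\}$ and $r$th eigenvalue at least $cm^{-(l-2)/2}$. The sum of the other terms has norm $o(m^{-(l-2)/2})$. So does the sampling error, with probability $1-o(1)$, by Lemma S1.2(1).

Davis–Kahan now gives $\|P-P_S\|=o(1)$, where $P_S$ projects onto the active span. By Lemma S1.1, the second batch satisfies

$$
\mathbb E\|M-P^{\otimes l}G_l\|_F^2\lesssim\frac{r^l}{\lambda^2}\le\frac{r^2}{\Gamma q}\le\frac1\Gamma .
$$

Thus $|M|\le3$ with probability $1-o(1)$. By (S1), $M(a_j^{\otimes(l-2)},\cdot,\cdot)=a_ja_j^\top+o(1)$ uniformly over $j\in S$.

*Case $m=\sqrt q$.* Let $\mathbf G$ be the square flattening of $G_4$. It has rank at most $q$. Direct calculation gives

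$$
G_3\star G_3=\sum_{i,j}\langle a_i,a_j\rangle\,a_ia_i^\top\otimes a_ja_j^\top=\frac qn\mathbf G-\frac{q^2}{n^3}I .
$$

Apply Lemma S1.2(3) conditionally on the second batch. It gives

$$
\|\widehat G_3\star\widehat G_3'-G_3\star G_3\|\lesssim\Big(1+\frac q\lambda\Big)\frac{\sqrt q}\lambda .
$$

For $l=4$, use Lemma S1.2(2) instead. Since $\lambda^2\ge\Gamma q^{l/2}$, in both cases the matrix formed in Step 1 is within $\eta_0$ of $\mathbf G$ with probability $1-o(1)$.

On this event, the thresholded matrix has rank at most $q$ and is within $2\eta_0$ of $\mathbf G$. Projection onto a convex set containing $G_4$ cannot increase the Frobenius error. Hence $\|M-G_4\|_F^2\le8\eta_0^2q$, and

$$
\sum_j\|(M-G_4)(a_j,a_j,\cdot,\cdot)\|_F^2\le\|\mathbf G\|\,\|M-G_4\|_F^2\le16\eta_0^2q .
$$

At least three quarters of the indices therefore have error at most $8\eta_0$. Call these indices good. By (S1), they satisfy the hypotheses of Lemma S1.3.

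The orthogonal maps that fix $u$ and permute the atoms preserve the calibration law, and the construction of $M$ commutes with them. Each index is thus good with the same probability, which is at least $1/2$. After $\lceil2\log_2q\rceil$ repetitions, every index has been good at least once, except with probability at most $1/q$. ∎

### S1.3 Proof of coverage and resolution

*Proof of Theorem 3.1.* For part 1, use the list from Lemma S1.4. For part 2, replace Steps 1–2 by an $\eta$-net of the unit sphere of $U$. Either list has size $e^{O(q)}$. In Steps 3–5 we have $q/\lambda^2\lesssim\mathsf N(1)/N$, which is smaller than any prescribed negative power of $\log q$. All statements below hold with probability $1-o(1)$, uniformly in $R,S,x$.

*Screening.* Use (S4) with $K=Cq$. All estimates then have error at most $\eta$. A vector within $\eta$ of $a_j$ has $G_l(v^{\otimes l})\ge1-9\eta$, so it survives. Conversely, every survivor satisfies

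$$
1-11\eta\le G_l(v^{\otimes l})\le\frac qn\max_j\langle a_j,v\rangle^{l-2}.
$$

It is therefore within $C\sqrt\eta$ of some $\sigma a_j$, where $\sigma=\pm1$, and $\sigma=1$ if $l=3$. Thinning leaves one vector in each occupied cluster.

*Selection.* Use (S4) with $K=C\log q$. Since $\|h\|^2/\tau\le Cq$, the errors are again at most $\eta$. For a vector $v$ in the cluster of $\sigma a_j$,

$$
\sigma\langle a_j,v\rangle=1-O(\eta),\qquad\sum_{i\ne j}\langle a_i,v\rangle^2=O(\eta).
$$

By (S2), (S3) and $\tau\ge C\log q$, the numbers $\langle a_i,h\rangle/\sqrt\tau$ are bounded. They exceed $0.8\beta_-$ on $S$, and they have modulus below $0.2\beta_-$ off $S$. Hence

$$
G_l(v^{\otimes(l-1)},h)/\sqrt\tau=\sigma\langle a_j,h\rangle/\sqrt\tau+O(\eta).
$$

Exactly the clusters with $j\in S$ and $\sigma=1$ are kept.

*Refinement.* Let $v=a_j+e$ and $e_i=\langle a_i,e\rangle$. For $i\ne j$,

$$
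\big|\langle a_i,v\rangle^{l-1}-(-1/n)^{l-1}\big|\le C(|e_i|+1/n)|e_i| .
$$

Since $\sum_{i\ne j}a_i=-a_j$, the vector $G_l(v^{\otimes(l-1)},\cdot)$ is a multiple of $a_j$ plus a remainder. The multiple has coefficient at least $1/2$, and the remainder has norm at most $C(\|e\|+1/n)\|e\|$.

By (S4) with $K=C\log q$, the estimation errors of all $r$ vectors in all rounds are at most some $\delta_N\lesssim\sqrt{\mathsf N(1)/N}$. For small $\eta$, one round replaces $\|e\|$ by at most $\|e\|/2+C\delta_N$. The final error is therefore $\lesssim\sqrt{\mathsf N(1)/N}$. The distance between $[\gamma u+sv]$ and $[d_j]$ is at most $s\|v-a_j\|$, which completes the proof. ∎

### S1.4 Proof of the low-degree upper bound

*Proof of Proposition 3.3.* Let $\beta$ be the common coefficient. Put $z=h/(\beta\sqrt\tau)$ and $t=\lceil2\log_2q\rceil$, and choose $l$ as in Step 1. Let $f$ be the product of $t$ matrices $\widehat G_l(z^{\otimes(l-2)},\cdot,\cdot)$ computed from independent batches. Its degree is $4t$.

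Use (S3) with $\omega=q^{0.01}$. The exceptional event has probability at most $e^{-q^c}$, while $\mathbb E\|f\|_F^4\le q^{O(\log q)}$. Its contribution is negligible, so we condition on $R$ and on an $h$ satisfying (S3).

Each factor is $F+\Delta_i$, where $\Delta_i$ is centered and $\|F-P_S\|\le q^{-1/5}$ by (S2) and (S3). It follows that

$$
\|F^t-\Theta_2\|_F^2=o(r),\qquad \|F^j\|_F^2\le2r+q4^{-j}\quad(0\le j\le t).
$$

Since $\|z\|^2\asymp m$, Lemma S1.1 gives a number $\nu=o(1)$ such that

$$
\mathbb E\|B\Delta_iB'\|_F^2\le\frac\nu q\|B\|_F^2\|B'\|_F^2
$$

for all fixed matrices $B,B'$. The terms in the expansion of the product are orthogonal in $L^2$. Therefore

$$
\mathbb E\|f-F^t\|_F^2\le q\sum_{e=1}^t\nu^e\sum_{j_0+\dots+j_e=t-e}\ \prod_{i=0}^e\Big(\frac{2r}q+4^{-j_i}\Big).
$$

Expand the last product. The terms without a factor $2r/q$ total at most $q(1/4+\nu)^t=o(1)$. In each other term, mark one such factor and sum the remaining $j_i$ freely over $\{0,\dots,t\}$. These terms total at most $2r\sum_{e\ge1}(e+1)(2\nu)^e=o(r)$. Thus $\mathbb E\|f-\Theta_2\|_F^2=o(r)$. ∎

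## S2. Proof of the Low-Degree Lower Bound

The proof conditions on the deployment data, reduces correlation to joint cumulants, and bounds those cumulants by a graph expansion.

### S2.1 Conditioning on deployment

Write $\mu=R\mu_0$ and $g=Rg_0$. The vector $g_0$ is standard Gaussian and independent of $R$. Let $y$ be the unit vector along $\sqrt\tau\mu_0+g_0$, so that $\hat h=Ry$. Given $g_0$ and the whole deployment sample, $R$ is uniform among the orthogonal maps that send $y$ to $\hat h$.

Identify the orthogonal complements of $y$ and $\hat h$ in $U$ with $\mathbb R^{n'}$, where $n'=q-2$. Then

$$
a_j=y_j\hat h+Qw_j,\qquad y_j=\langle v_j,y\rangle,\qquad w_j=v_j-y_jy,
$$

with $Q$ Haar distributed on $O(n')$. Moreover,

$$
\sum_jy_j=0,\qquad\sum_jy_j^2=\frac qn,\qquad\langle w_i,w_j\rangle=\langle v_i,v_j\rangle-y_iy_j . \tag{S5}
$$

Until the proof of Theorem 3.2, all expectations refer to this conditional model. Fix a number $\varepsilon$ with

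$$
\max\Big\{q^{-1/4},\ \max_j|y_j|\Big\}\le\varepsilon\le1 .
$$

Each calibration signal has an *axial* coordinate along $u$, a *guided* coordinate along $\hat h$, and $n'$ *residual* coordinates. A multi-index $\alpha$ ranges over all coordinates of all $N$ signals. Let $e(\alpha)$ be its total axial degree.

### S2.2 Reduction to cumulants

We adapt the bound of [10] so that it uses the large, random variance of the axial coordinate.

**Lemma S2.1 (Cumulant bound).** Let $\phi$ be a bounded function of $Q$. Let $\kappa_\alpha$ be the joint cumulant of $\phi$ and the coordinates listed by $\alpha$, with $\kappa_0=\mathbb E\phi$. Every polynomial $f$ of degree at most $D$ satisfies

$$
(\mathbb E\,\phi f)^2\le\mathbb Ef^2\sum_{|\alpha|\le D}(CD)^{|\alpha|}q^{-e(\alpha)}\frac{\kappa_\alpha^2}{\alpha!}.
$$

*Proof.* Condition on $Q$ and on the active set of one signal, of size $K$. The signal is then Gaussian. For $z\in U$, its variance in the direction $tu+z$ is

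$$
t^2+\|z\|^2+\sum_{j\text{ active}}(\gamma t+s\langle a_j,z\rangle)^2\ge\Big(1+\frac K4\Big)t^2+\frac12\|z\|^2 .
$$

Here we used $(a+b)^2\ge a^2/2-b^2$ and $s\le1/2$.

We may therefore write the calibration data as $\mathbf Y=\mathbf Y_0+V^{1/2}\Xi$, where $\Xi$ is standard Gaussian and independent of $(Q,V,\mathbf Y_0)$. The matrix $V$ is diagonal. Its entry is $1+K_i/4$ at the axial coordinate of signal $i$, and $1/2$ elsewhere. Hermite expansion in $\Xi$, followed by Cauchy–Schwarz, gives

$$
\mathbb Ef^2=\sum_\alpha\frac{\mathbb E\big[V^\alpha(\mathbb E_\Xi\partial^\alpha f)^2\big]}{\alpha!}\ge\sum_\alpha\frac{(\mathbb E\,\partial^\alpha f)^2}{\alpha!\,\mathbb EV^{-\alpha}} . \tag{S6}
$$

For $K\sim\mathrm{Bin}(q,p)$,

$$
\mathbb E(1+K)^{-e}\le e!\,\mathbb E\frac1{(K+1)\cdots(K+e)}\le\frac{e!}{(pq)^e}.
$$

The $K_i$ are independent, so $\mathbb EV^{-\alpha}\le(CD)^{|\alpha|}q^{-e(\alpha)}$.

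Finally, we have the formal identity

$$
\mathbb E[\phi e^{\langle z,\mathbf Y\rangle}]=\Big(\sum_\alpha\frac{\kappa_\alpha z^\alpha}{\alpha!}\Big)\mathbb Ee^{\langle z,\mathbf Y\rangle}.
$$

Comparing coefficients yields $\mathbb E\,\phi f=\sum_\alpha\kappa_\alpha\mathbb E\,\partial^\alpha f/\alpha!$. Apply Cauchy–Schwarz and (S6). ∎

### S2.3 Joint cumulants under a Haar rotation

Let $B_0,\dots,B_t$ be tensors on $\mathbb R^{n'}$ of orders $l_i\ge1$, with $L=\sum_il_i$ legs in total. A pairing $\sigma$ of the legs defines a multigraph on the vertices $0,\dots,t$. Let $c(\sigma)$ be its number of components. Let $\delta_\sigma$ be the product of Kronecker deltas along $\sigma$, and put $\mathrm{val}(\sigma)=\langle\delta_\sigma,\bigotimes_iB_i\rangle$.

The next lemma is a form of the cumulant decay in [12], with explicit dependence on $L$.

**Lemma S2.2 (Disconnected pairings are suppressed).** If $L^2\le n'$, then

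$$
\big\|\mathrm{cum}(Q^{\otimes l_0}B_0,\dots,Q^{\otimes l_t}B_t)\big\|_F\le2(n')^{-L/4}\sum_\sigma\Big(\frac{L^2}{n'}\Big)^{c(\sigma)-1}|\mathrm{val}(\sigma)| .
$$

*Proof.* Both sides vanish for odd $L$, so let $L$ be even. Define $\mathrm{dist}(\pi,\sigma)$ as $L/2$ minus the number of loops in $\pi\cup\sigma$. Then $\langle\delta_\pi,\delta_\sigma\rangle=(n')^{L/2-\mathrm{dist}(\pi,\sigma)}$. The identity $\sum_\pi z^{\#\text{loops}}=z(z+2)\cdots(z+L-2)$ gives

$$
\sum_{\pi\ne\sigma}L^{-2\,\mathrm{dist}(\pi,\sigma)}=\prod_{0\le i<L/2}\Big(1+\frac{2i}{L^2}\Big)-1\le\frac12 . \tag{S7}
$$

For a partition $\mathcal P$ of the vertices, consider the tensor product of the moments of its classes. By the first fundamental theorem for the orthogonal group, this is the orthogonal projection of $\bigotimes_iB_i$ onto the span of those $\delta_\sigma$ whose pairs stay within classes. By (S7), their Gram matrix can be inverted by a Neumann series. The projection equals

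$$
(n')^{-L/2}\sum_{j\ge0}\ \sum_{\pi_0\ne\pi_1\ne\cdots\ne\pi_j}(-1)^j(n')^{-\mathrm{len}}\,\mathrm{val}(\pi_0)\,\delta_{\pi_j}.
$$

Here every $\pi_i$ respects $\mathcal P$, and $\mathrm{len}=\sum_i\mathrm{dist}(\pi_{i-1},\pi_i)$.

The cumulant is the Möbius-weighted sum of these expressions over $\mathcal P$. It retains exactly the chains whose pairings together connect all the vertices.

A loop of $\pi_{i-1}\cup\pi_i$ that contains $b$ pairs of $\pi_{i-1}$ merges at most $b$ existing components. Step $i$ therefore lowers the number of components by at most $\mathrm{dist}(\pi_{i-1},\pi_i)$. Every retained chain starting at $\sigma$ thus has $\mathrm{len}\ge c(\sigma)-1$.

By (S7), the weights $L^{-2\,\mathrm{len}}$ of all chains starting at $\sigma$ sum to at most $2$. So the weights $(n')^{-\mathrm{len}}$ of the retained chains sum to at most $2(L^2/n')^{c(\sigma)-1}$. Since $\|\delta_\pi\|_F=(n')^{L/4}$, the claim follows. ∎

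### S2.4 Cumulants of the simplex tensors

For $S'\subseteq[q]$, define

$$
W^{S'}_{b,l}=\sum_{j\in S'}y_j^b\,(Qw_j)^{\otimes l},\qquad W_{b,l}=W^{[q]}_{b,l}.
$$

The next estimate is the main step. Each tensor costs a factor $1/q$, and each of its modes beyond the second costs a factor $\varepsilon^2$.

**Lemma S2.3 (Simplex cumulants).** Let $b_0+l_0=k$. Suppose that $l_i\ge1$ and $b_i+l_i\ge3$ for $1\le i\le t$. If $L=\sum_{i=0}^tl_i$ satisfies $L^2\le n'$, then

$$
\big\|\mathrm{cum}(W^{S'}_{b_0,l_0},W_{b_1,l_1},\dots,W_{b_t,l_t})\big\|_F^2\le(L+2)^{CL}\,|S'|^2\varepsilon^{2k}\prod_{i=1}^t\frac{\varepsilon^{2(b_i+l_i-2)}}q .
$$

*Proof.* If $l_0=0$, the first argument is a constant of modulus at most $|S'|\varepsilon^k$, and the claim is immediate. Otherwise we apply Lemma S2.2. Call vertex $0$ the root. There are at most $L^L$ pairings, so it suffices to bound the term of one pairing $\sigma$. We suppress factors $(L+2)^{CL}$.

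*Values of components.* The value of $\sigma$ factors over its components. The value of a component is

$$
\sum_{(j_i)}\ \prod_iy_{j_i}^{b_i}\prod_{\text{edges }ii'}\langle w_{j_i},w_{j_{i'}}\rangle ,
$$

with the root index restricted to $S'$. Let $b$ be the sum of the $b_i$ in the component. We claim that

$$
|\text{value}|\le
\begin{cases}
|S'|\,\varepsilon^b&\text{for the root component},\\
\varepsilon^{b-2}&\text{for another component with }b\ge1,\\
q&\text{for another component with }b=0.
\end{cases} \tag{S8}
$$

First suppose that the edges carry $\langle v_j,v_{j'}\rangle$ in place of $\langle w_j,w_{j'}\rangle$. Bound the edges outside a spanning tree by $1$. Since $\sum_{j'}|\langle v_j,v_{j'}\rangle|=2$, summing out all vertices but one costs a factor $2$ per vertex. This gives the first and third bounds.

For a nonroot component with $b\ge2$, bound all but two of the $y$-factors by $\varepsilon$. Then use $|y_jy_{j'}|\le(y_j^2+y_{j'}^2)/2$ and (S5). If $b=1$, permutation symmetry makes the value a multiple of $\sum_jy_j=0$. Thus the second bound also holds.

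For the true edges, expand each one by (S5). Choosing the term $-y_jy_{j'}$ cuts the edge and adds a $y$-factor at each end. Suppose $e\ge1$ edges are cut. The component splits into at most $e+1$ pieces, each containing a $y$-factor, and the total $y$-degree is $b+2e$.

Apply the bounds just proved to each piece. Every nonroot piece loses a factor $\varepsilon^{-2}$. The product is at most $|S'|\varepsilon^{b}$ for the root component, and at most $\varepsilon^{b-2}$ for any other. Since $\varepsilon^{-2}\le q$, this proves (S8).

*Power counting.* Put $\theta=\varepsilon^2\sqrt q\ge1$, and square the term of $\sigma$ in Lemma S2.2. Vertex $i$ receives the factor $q^{-l_i/2}\varepsilon^{2b_i}$, which equals

$$
\theta^{2-l_i}\cdot\frac{\varepsilon^{2(b_i+l_i-2)}}q\quad(i\ge1),\qquad\theta^{2-l_0}\cdot\theta^{-2}\varepsilon^{2k}\quad(i=0).
$$

Each nonroot component also receives the factor $q^{-2}$. In a connected multigraph the degrees satisfy $\sum_i(2-l_i)\le2$. After the factors in the statement of the lemma are extracted, the following factors remain.

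- The root component leaves $\theta^{\sum(2-l_i)-2}\le1$.
- A nonroot component with $b\ge1$ leaves at most $\theta^2\varepsilon^{-4}q^{-2}=1/q$.
- A nonroot component with $b=0$ has all $l_i\ge3$, and it leaves $\theta^{\sum(2-l_i)}q^2q^{-2}\le1$. ∎

### S2.5 Summation and conclusion

**Proposition S2.4 (Conditional bound).** Let $\Theta=\sum_{j\in S'}a_j^{\otimes k}$ for any $S'\subseteq[q]$, and put

$$
\zeta=\max\Big\{\varepsilon^2,\ \frac Nq\big(J_3\varepsilon^2+J_4\varepsilon^4\big)\Big\}.
$$

If $\zeta\le(2D)^{-C}$, then every tensor-valued polynomial $f$ of degree at most $D$ satisfies

$$
\mathbb E\langle f,\Theta\rangle\le C|S'|\,\varepsilon^k\,(\mathbb E\|f\|_F^2)^{1/2}.
$$

*Proof.* The tensor $\Theta$ is an orthogonal sum of $2^k$ pieces, each isometric to some $W^{S'}_{b_0,l_0}$ with $b_0+l_0=k$. It suffices to treat one piece. Apply Lemma S2.1 to each of its entries. By Cauchy–Schwarz, we need only bound the total of the resulting cumulant sums. Since $\zeta\ge q^{-1/2}$, the hypothesis gives $(D+k)^2\le n'$, so Lemma S2.3 is available.

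The sum over $|\alpha|=d$ with weight $1/\alpha!$ equals the sum over ordered lists of $d$ coordinates with weight $1/d!$. Each position in a list has a signal label and a type: axial, guided or residual. Fix the labels and types. Summing over the residual indices and the target entries then gives the squared Frobenius norm of a cumulant tensor.

Expand this cumulant by the law of total cumulance, conditioning on $Q$. The target is a function of $Q$, so it forms a cell by itself. The signals are conditionally independent, so every other cell lies within one signal. A cell with $e$ axial, $b$ guided and $l$ residual positions has conditional cumulant

$$
\mathrm{cum}_{e+b+l}(c_{11})\,\gamma^es^{b+l}\,W_{b,l},
$$

plus a constant noise term if its size is two.

This cumulant vanishes if $e+b+l$ is odd. It does not depend on $Q$ if $l=0$. It also does not depend on $Q$ if $b+l\le2$, because $\sum_ja_j=0$ and $\sum_ja_ja_j^\top=(q/n)I_U$. A constant argument annihilates the outer cumulant. Hence every contributing cell satisfies

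$$
l\ge1,\qquad b+l\ge3,\qquad e+b+l\text{ even}.
$$

There are $3^d$ choices of types and at most $d^d$ partitions. Cauchy–Schwarz over the partitions costs another factor $d^d$. A partition with $t$ cells is compatible with at most $N^t$ labelings. Also $|\mathrm{cum}_j(c_{11})|\le(Cj)^{Cj}$. By Lemma S2.3, degree $d\ge1$ therefore contributes at most

$$
(2D)^{C'd}\,|S'|^2\varepsilon^{2k}\,\max\ \prod_{\text{cells}}\frac{Ns^{2(b+l)}\varepsilon^{2(b+l-2)}}{q^{e+1}},
$$

where the maximum is over the contributing types and partitions.

If $b+l=3$, then $e\ge1$, and the factor of the cell equals $(NJ_3\varepsilon^2/q)\,q^{-(e-1)}$. If $b+l\ge4$, the factor is at most $(NJ_4\varepsilon^4/q)\,q^{-e}\varepsilon^{2(b+l-4)}$. In both cases it is at most

$$
\zeta^{e+b+l-3}\le\zeta^{(e+b+l)/4}.
$$

The product over cells is thus at most $\zeta^{d/4}$. Degree zero contributes at most $C|S'|^2\varepsilon^{2k}$, by Lemma S2.3 with $t=0$. The total is at most

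$$
C|S'|^2\varepsilon^{2k}\sum_{d\ge0}\big((2D)^{C'}\zeta^{1/4}\big)^d\le2C|S'|^2\varepsilon^{2k}. \qquad∎
$$

*Proof of Theorem 3.2.* The event (S3) depends only on $g_0$. Choose $\omega^2=C\log q$ so that its complement has probability at most $q^{-k}$. On this event, for every $\tau$,

$$
\max_jy_j^2\le C\,\frac{\tau+\log q}{q+r\tau}\le\frac{C_1}m
$$

for some constant $C_1\ge1$. Take $\varepsilon^2=C_1/m$. Then $\zeta\le C_1^2\max\{1/m,\,N/\mathsf N(m)\}$.

Given the deployment sample, an admissible $f$ is a polynomial of degree at most $D$. Apply Proposition S2.4 with $S'=S$, and average using Jensen's inequality. On the complement of (S3), use Cauchy–Schwarz. This gives

$$
\mathbb E\langle f,\Theta_k\rangle\le C\big(rm^{-k/2}+\sqrt r\,q^{-k/2}\big)(\mathbb E\|f\|_F^2)^{1/2}.
$$

Divide by $\|\Theta_k\|_F\asymp\sqrt r$. The two special cases follow because $r\le m^2$ always, and $r\le m$ when $m<\sqrt q$. ∎

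*Proof of Corollary 3.4.* Here $m\le r+1$, so Theorem 3.1(1) applies. For the second claim, fix a unit vector $y$ with $\max_j|\langle v_j,y\rangle|\le q^{-1/4}$. A normalized Gaussian vector has this property with high probability, so one exists.

Condition on $Ry$, and apply Proposition S2.4 with $S'=[q]$, $k=3$ and $\varepsilon=q^{-1/4}$. Since $\mathsf N(\sqrt q)\ge\sqrt q\,\mathsf N(1)$, we have $\zeta\le q^{-1/4}$, which permits $D=q^c$. As $\|G_3\|_F\asymp\sqrt q$, the correlation is at most $Cq\cdot q^{-3/4}/\sqrt q=Cq^{-1/4}$. ∎
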